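# Visit counts turn adaptive sampling into damping: which eigenvectors of a network a random walk can learn, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract—** **Learning the Fiedler vector from the Laplacian rows met by a random walk requires a correction of the sampling bias. We ask what happens when the correction uses the observed visit frequencies, in place of the stationary distribution, and the walk depends smoothly on the current estimate. Near an eigenvector the algorithm becomes a damped oscillator, and the walk chooses its damping matrix. We draw two consequences for graphs with simple Laplacian spectrum whose eigenvectors have at most one zero entry. First, some walk makes the $j$-th eigenvector a limit with positive probability if and only if $j$ is even. Second, at unit gain, the supremum over walks of the convergence exponent to the Fiedler vector is $\min\{1/2,\prod_{l\ge3}(\lambda_l-\lambda_2)^{1/(2n-4)}\}$. Every smaller exponent is reached almost surely, from every initial point, by a walk built from the spectrum. With exact weights, no walk beats the exponent $\lambda_3-\lambda_2$ when this gap is below $1/2$.**

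## I. Introduction

Abdullah, Hayel, Reiffers-Masson and Chonavel [AHRC23], following [ARM21], estimate the Fiedler vector of an unknown network by stochastic approximation. At time $k$ a random walk reveals one row of the Laplacian. The resulting update is multiplied by $1/k$ and divided by the stationary probability of the current node. The walk may depend on the current estimate, as their Gibbs sampler does, but the division removes it from the mean dynamics.

On an unknown network, the stationary probability is itself unknown. The obvious substitute is the fraction of time spent at the node so far, and the step size is then the inverse of the number of visits. This is the *local clock* of asynchronous stochastic approximation [Bor98], common in reinforcement learning [AZ26]. Under balance conditions on the visits, local clocks give the same limiting differential equation as synchronous updates [Bor98], [YWS24]. Since noise drives such algorithms away from unstable equilibria [Pem90], [RT23], one expects the substitution to change neither the possible limits nor the convergence exponent. We show that it changes both.

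Existing finite-time results for eigenvector estimation from Markovian data concern chains that ignore the estimate [KS23]. Self-repellent walks feed the visit counts into the kernel in order to reduce variance [DHE23]. Here the counts enter the weights and the estimate enters the kernel. A larger gain or averaging can also improve the exponent [PRS26], but our question is what sampling alone does at a fixed gain.

The mechanism has classical relatives. The ratio of stationary to observed frequency acts as a washout filter. Such filters, like delayed feedback, cannot stabilize an odd number of real unstable modes [HLA04], [Nak97], and the same parity governs gyroscopic stabilization [TT79]. To our knowledge, neither this role of the sampling weights nor the resulting optimal exponent has been identified before.

**Contributions:** For smooth exploration schemes, and under a spectral condition that holds for most graphs, we determine all possible limits of the algorithm and the best exponent at each. We also show that the Gibbs sampler of [AHRC23] repels the Fiedler vector of a barbell graph at low temperature. Finally, we give a simple sampler that takes the square root of a small spectral gap, in a local sense. Section II describes the model and Section III proves the main theorem. Section IV treats particular samplers, Section V gives examples and Section VI concludes.

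## II. Model

Let $G=(V,E)$ be a connected graph with $n\ge3$ nodes, degrees $d_i$ and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$. We put $N=n-2$, write $|\cdot|$ for the Euclidean norm, and write $\circ$ for the entrywise product.

### A. Rayleigh quotient on the reduced sphere

Let $U=\{x\perp\mathbf 1:|x|=1\}$, and let $\Pi_x$ be the orthogonal projection onto $\{\mathbf 1,x\}^\perp$. In these coordinates, the update direction of [AHRC23] at node $i$ is
$$h(x,i)=-(Lx)_i\,\Pi_xe_i .$$
The sum $\sum_ih(x,i)=-\Pi_xLx$ generates the Rayleigh quotient gradient flow. The retraction is $R_x(y)=(x+y)/|x+y|$.

### B. Exploration schemes

An exploration scheme is a family $(P_x)_{x\in U}$ of transition matrices on $V$, with stationary distributions $\Gamma_x$. The *Gibbs scheme* with smooth potential $\Psi$ moves from $i$ to a neighbor $l$ with probability
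$$d_i^{-1}e^{-[\Psi(l,x)-\Psi(i,x)]_+},$$
and otherwise stays at $i$. Its lazy version halves these probabilities. In both cases detailed balance gives $\Gamma_x(i)\propto d_ie^{-\Psi(i,x)}$.

## III. Stochastic approximation with visit counts

Fix a gain $\gamma>0$ (in [AHRC23], $\gamma=1$). Given the past $\mathcal F_k$, the node $Y_{k+1}$ has law $P_{x_k}(Y_k,\cdot)$. Let $\nu_k(i)=\#\{1\le l\le k:Y_l=i\}$. We study
$$x_{k+1}=R_{x_k}\!\Big(\gamma\,\frac{h(x_k,Y_k)}{\nu_k(Y_k)}\Big).\tag{1}$$
The algorithm with *exact weights* has $k\Gamma_{x_k}(Y_k)$ in place of $\nu_k(Y_k)$. An initial condition is a pair $(x_1,Y_1)$. A *random start* means that $Y_1$ is fixed and the law of $x_1$ has full support in $U$.

Every scheme is required to satisfy the first two conditions below.

1) **Kernel:** $P_x$ is aperiodic and Lipschitz in $x$. For $i\ne l$, $P_x(i,l)>0$ exactly when $il\in E$. The scheme is *lazy* if also $P_x(i,i)>0$ for all $i$ and $x$.

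2) **Stationary distribution:** $\Gamma_x$ is $C^\infty$ in $x$.

3) **Spectrum:** the eigenvalues of $L$ are simple, and each $v_j$ has at most one zero entry.

Condition 3 holds with high probability for $G(n,p)$ with fixed $p\in(0,1)$ [CLNW25, Theorems 1.2 and 2.7]. For $2\le j\le n$ let
$$\Delta_j=\prod_{l\ge2,\ l\ne j}(\lambda_l-\lambda_j).$$
Under Condition 3, $\Delta_j$ has the sign of $(-1)^j$. For even $j$ set
$$\theta_j=\min\Big\{\tfrac12,\ \sqrt\gamma\,\Delta_j^{1/(2N)}\Big\}.$$
We say that $v_j$ is *learned with exponent* $\theta$ if $|x_k-v_j|=O(k^{-\theta})$ or $|x_k+v_j|=O(k^{-\theta})$.

**Theorem 1.** *Assume Condition 3.*

*(i) Take any scheme and any initial condition. If $j$ is odd, then $x_k\to\pm v_j$ has probability zero. If $j$ is even and $\theta>\theta_j$, then learning $v_j$ with exponent $\theta$ has probability zero.*

*(ii) For each $0<\theta<\theta_2$ there is a lazy Gibbs scheme that, from every initial condition, almost surely learns $v_2$ with exponent $\theta$.*

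*(iii) For each set $S$ of even indices there is a lazy Gibbs scheme with the following properties. From a random start, each $v_j$ with $j\in S$ is learned with positive probability, with every exponent below $\theta_j$. Almost surely, $x_k$ does not converge to a point outside $\{\pm v_j:j\in S\}$.*

*(iv) With exact weights, for any scheme and initial condition, $x_k\to\pm v_j$ has probability zero for $j\ge3$. So does learning $v_2$ with an exponent $\theta$ such that $\gamma(\lambda_3-\lambda_2)<\theta<1/2$.*

The theorem rests on a local test. Let $v$ be a unit eigenvector for a simple eigenvalue $\lambda>0$, with at most one zero entry. Put
$$\Pi=\Pi_v,\qquad T=\{\mathbf 1,v\}^\perp,\qquad W=\Big\{w:\sum_i\Gamma_v(i)w_i=0\Big\}.$$
Let $K:T\to W$ be the derivative of $x\mapsto\log\Gamma_x$ at $v$, and define
$$H=\gamma(L-\lambda I)|_T,\qquad By=\gamma\lambda\,\Pi(v\circ y),\qquad C=I+H+BK.$$
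We have $B\mathbf 1=0$ and $B(W)=T$. Indeed, if $p\in T$ is orthogonal to the range of $B$, then $p\circ v=0$. Such a $p$ has at most one nonzero entry and sums to zero, so $p=0$.

**Proposition 2.** *Let $v$ be as above, let $0\le\theta<1/2$, and put $D(s)=\det(s^2I+sC+H)$.*

*(a) If $D$ has a root with $\operatorname{Re}s>-\theta$, then $k^\theta|x_k-v|\to0$ has probability zero from every initial condition.*

*(b) If all roots satisfy $\operatorname{Re}s<-\theta$, then $k^\theta|x_k-v|\to0$ almost surely on the event $\{x_k\to v\}$. For a lazy scheme and a random start, this event has positive probability.*

Thus in logarithmic time the error has the modes of the oscillator $\ddot u+C\dot u+Hu=0$. The graph fixes $H$, while the walk can produce any $C$.

*Proof:* Steps 1–4 prove the proposition and Steps 5–7 prove the theorem. The $c_i$ denote positive constants.

**(Step 1) Visit frequencies.** Let $\mu_k=\nu_{k-1}/(k-1)$. For a function $\varphi$ on $V$, let $g_x$ solve the Poisson equation
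$$g_x-P_xg_x=\varphi-\Gamma_x\varphi,\qquad \Gamma_xg_x=0.$$
This solution is Lipschitz in $x$. Moreover,
$$\sum_{l\le k}|x_{l+1}-x_l|=O\Big(\sum_{l\le k}1/\nu_l(Y_l)\Big)=O(\log k).$$
The usual telescoping [BMP90] therefore gives
$$\sum_{l\le k}\varphi(Y_l)=\sum_{l\le k}\Gamma_{x_l}\varphi+M_k^\varphi+O(\log k),\tag{2}$$
where $M^\varphi$ is the martingale with bounded increments $g_{x_l}(Y_{l+1})-P_{x_l}g_{x_l}(Y_l)$. By Azuma's inequality, almost surely
$$\mu_{k+1}=\frac1k\sum_{l\le k}\Gamma_{x_l}+O(k^{-1/2}\log k).\tag{3}$$
In particular, each $\mu_k(i)$ is eventually bounded away from zero. We record two further facts.

*(F1) If $\varphi$ is not constant, then $g_v$ has positive variance under $P_v(i_0,\cdot)$ for some node $i_0$.*

Otherwise $g_v$ is constant on the support of each row of $P_v$. The support of $P_v$ is symmetric, so $g_v(i)=g_v(l)$ whenever $P_v^2(i,l)>0$. Since $P_v^2$ is irreducible, $g_v$ is constant, and so is $\varphi$.

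*(F2) Under Condition 3, almost surely, if $\mu_k$ converges then $x_k$ converges to an eigenvector.*

To see this, write
$$x_{k+1}-x_k=-\frac\gamma k\Pi_{x_k}Lx_k+\gamma\sum_ih(x_k,i)\Big(\frac{1_{Y_k=i}}{\nu_k(i)}-\frac1k\Big)+O(k^{-2}).$$
The sum of the last bracket from $k$ to $m$ is $\log(\mu_{m+1}(i)/\mu_k(i))+O(1/k)$, which tends to zero uniformly in $m\geq k$. By Abel summation, the accumulated perturbation vanishes on bounded windows of logarithmic time. Hence $x_k$ is an asymptotic pseudotrajectory of a gradient flow with finitely many equilibria, and it converges to one of them [Ben99, Proposition 4.1 and Corollary 6.6].

**(Step 2) Linearization.** Near $v$ we use the coordinates
$$z_k=(u_k,w_k)=(\Pi x_k,\ \mu_k/\Gamma_v-\mathbf 1)\in T\times W.$$
Saying that $z_k$ is small includes saying that $x_k$ is near $v$ rather than $-v$. Put $y_i=e_i/\Gamma_v(i)-\mathbf 1$; these vectors span $W$. Since $\nu_k(Y_k)=(k-1)\mu_k(Y_k)+1$, in a small ball we have
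$$z_{k+1}=z_k+\tfrac1kf(z_k,Y_k)+O(k^{-2}),\qquad f(z,i)=\Big(\frac{\gamma\Pi h(x,i)}{\Gamma_v(i)(1+w_i)},\ y_i-w\Big).$$
Because $\gamma h(v,i)=-Be_i$, we have $f(0,i)=(-By_i,y_i)$. The smooth mean field $F(z)=\sum_i\Gamma_x(i)f(z,i)$ satisfies
$$F(z)=Jz+O(|z|^2),\qquad J(u,w)=\big(-Hu-B(Ku-w),\ Ku-w\big).\tag{4}$$
As $\dim W=N+1$, a Schur complement gives
$$\det(sI-J)=(s+1)\det\big((s+1)(sI+H)+sBK\big)=(s+1)D(s).$$

Let $g(z,\cdot)$ solve the Poisson equation for $f(z,\cdot)$ and $P_x$, and put $\hat z_k=z_k+g(z_k,Y_k)/k$. Since $g$ is Lipschitz, as long as $z_k$ is in the ball,
$$\hat z_{k+1}=\hat z_k+\tfrac1k\big(F(\hat z_k)+\xi_{k+1}\big)+O(k^{-2}).\tag{5}$$
Here $\xi_{k+1}=g(z_k,Y_{k+1})-P_{x_k}g(z_k,\cdot)(Y_k)$ is a bounded martingale difference, and the implied constant is deterministic.

**(Step 3) Attraction.** Suppose that a $C^2$ function $\Phi$ satisfies, on a small ball $|z|\le2r$,
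$$c_1|z|^2\le\Phi(z)\le c_2|z|^2,\qquad \nabla\Phi\cdot F\le-2\alpha\Phi,\qquad 0<\alpha<\tfrac12.\tag{6}$$
Put $\delta=\frac r8\sqrt{c_1/c_2}$. We claim that for all large $m$,
$$\mathbb P\big(z_k=O(k^{-\alpha})\mid\mathcal F_m\big)\ge\tfrac12\quad\text{on }\{|z_m|\le\delta\}.\tag{7}$$

Let $\tau$ be the first time after $m$ at which $|z_k|>r$. For $k<\tau$, (5) gives
$$\mathbb E[\Phi(\hat z_{k+1})\mid\mathcal F_k]\le(1-2\alpha/k)\Phi(\hat z_k)+O(k^{-2}).$$
So for $c_3$ large, $k^{2\alpha}\Phi(\hat z_k)+c_3k^{2\alpha-1}$ stopped at $\tau$ is a nonnegative supermartingale. It starts below $m^{2\alpha}(4c_2\delta^2+c_3/m)$, and at time $\tau$ it exceeds $m^{2\alpha}c_1r^2/4$. Hence $\tau=\infty$ with conditional probability at least $1/2$. On that event the supermartingale converges, which proves (7). By Lévy's zero–one law, $z_k=O(k^{-\alpha})$ almost surely on the event that $|z_k|\le\delta$ infinitely often.

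In case (b), choose $\alpha\in(\theta,1/2)$ such that $J+\alpha I$ is Hurwitz. A quadratic Lyapunov function for this matrix satisfies (6). By (3), $x_k\to v$ implies $z_k\to0$, and the first assertion of (b) follows.

For the second assertion, fix a long lazy path from $Y_1$ that tours the graph and waits at each node, so that its frequencies are close to $\Gamma_v$. Along this path, the map $x_1\mapsto x_m$ is a composition of maps $x\mapsto R_x(th(x,i))$. Each is homotopic to the identity of the sphere $U$, so it has degree one and is onto. Thus a nonempty open set of initial vectors leads to $|z_m|<\delta$. The path has positive probability for each of them, and (7) applies.

**(Step 4) Repulsion.** Let $s$ be a root of $D$ with $\operatorname{Re}s>-\theta$. Then $s\ne-1$, and $s\ne0$ because $\det H\ne0$. Let $\ell=(p,q)$ be a left eigenvector of $J$ for $s$. Its second block gives $(1+s)q=pB$ on $W$, so $p\ne0$ and
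$$\ell f(0,i)=-\frac{s}{1+s}\,pBy_i.$$
This function of $i$ has $\Gamma_v$-mean zero, and it is not identically zero because $B(W)=T$. Let $i_0$ be the node that (F1) provides for it.

The rest of this step is a rate version of the non-convergence arguments of [Pem90], [RT23]. Split $T\times W=E_+\oplus E_-$ according to whether eigenvalues of $J$ have real part $>-\theta$ or $\le-\theta$. The field $F$ has a locally invariant $C^3$ graph $z_+=\psi(z_-)$ tangent to $E_-$ at $0$. It is the strong stable manifold if $\theta>0$ and a center-stable manifold if $\theta=0$ [HPS77].

Put $a(z)=z_+-\psi(z_-)$. By invariance, $a'(z)F(z)=A(z)a(z)$ with $A$ continuous and $A(0)=J|_{E_+}$. Choose a Euclidean norm on $E_+$ and a small ball $\mathcal B$ such that, on a neighborhood of $\mathcal B$,

- $\langle b,(A(z)+\theta)b\rangle\ge0$ for all $b\in E_+$;
- $|w_{i_0}|\le1/6$;
- $\zeta_{k+1}=a'(\hat z_k)\xi_{k+1}$ has conditional variance bounded below whenever $Y_k=i_0$.

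The last property can be arranged because $\ell$ vanishes on $E_-$. For $b_k=k^\theta a(\hat z_k)$, (5) yields
$$b_{k+1}=b_k'+k^{\theta-1}\zeta_{k+1}+O(k^{\theta-2}),\qquad b'_k=b_k+\tfrac1k(A(\hat z_k)+\theta)b_k,$$
and $|b_k|\le|b_k'|\le2|b_k|$ for large $k$.

Fix a large $m$, condition on $\mathcal F_m$, and stop when $z_k$ leaves $\mathcal B$. Put $\sigma=m^{\theta-1/2}$ and $\chi(b)=(\sigma^2+|b|^2)^{1/2}$. This function is $1$-Lipschitz, increases with $|b|$, and has Hessian at least $\sigma^2\chi^{-3}I$. Split $\chi(b_k'+k^{\theta-1}\zeta_{k+1})-\chi(b_k')$ into its conditional mean $Q_k$ and a martingale increment $M_{k+1}-M_k$, with $M_m=0$. Then
$$Q_k\ge c_4\sigma^2k^{2\theta-2}\chi(b_k)^{-3}1_{Y_k=i_0},\qquad \mathbb EM_\infty^2\le c_5\sigma^2.$$

Let $\mathcal E_m$ be the event that $z_k\in\mathcal B$ for all $k\ge m$ and $k^\theta z_k\to0$. On this event $\chi(b_k)\to\sigma$, so for every $l\ge m$,
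$$\chi(b_l)-\sigma+\sum_{k\ge l}Q_k\le M_l-M_\infty+O(m^{\theta-1}).\tag{8}$$
By Doob's inequality, the event $\mathcal G=\{\sup_k|M_k|\le c_6\sigma\}$ has probability at least $3/4$ for a suitable $c_6$. On $\mathcal E_m\cap\mathcal G$, (8) gives $\chi(b_l)\le(2c_6+2)\sigma$ for all $l$. Also, $|w_{i_0}|\le1/6$ at times $m$ and $2m$ forces at least $m\Gamma_v(i_0)/2$ visits to $i_0$ in between. Hence $\sum_kQ_k\ge c_7\sigma$ on $\mathcal E_m\cap\mathcal G$.

Write $\pi_m=\mathbb P(\mathcal E_m^c\mid\mathcal F_m)$. Use (8) with $l=m$ on $\mathcal E_m$, and Cauchy–Schwarz on its complement:
$$0=\mathbb EM_\infty\le\sigma\Big(-c_7(\tfrac34-\pi_m)+O(m^{-1/2})+\sqrt{c_5\pi_m}\Big).$$
So $\pi_m\ge c_8$ for all large $m$. The events $\mathcal E_m$ increase with $m$, and Lévy's law now shows that each is null. By (3), their union contains $\{k^\theta|x_k-v|\to0\}$ up to a null set. This proves (a).

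**(Step 5) Parts (i) and (iv).** At $v=\pm v_j$, the polynomial $D$ is monic of degree $2N$, and
$$D(0)=\det H=\gamma^N\Delta_j\quad\text{for every scheme.}$$
If $j$ is odd, then $D(0)<0$, so $D$ has a positive root and (a) applies with $\theta=0$. If $j$ is even and $\theta_j<\theta'<1/2$, the product of the moduli of the roots is less than $\theta'^{\,2N}$. Some root then has real part above $-\theta'$, and (a) applies again.

It remains to exclude $|x_k-v|=O(k^{-\theta})$ for $1/2<\theta<1$. On that event, (3) gives $w_k=O(k^{-1/2}\log k)$, and
$$u_{k+1}-u_k=-Be_{Y_k}/\nu_k(Y_k)+O(k^{-1-\theta}).$$
Summing from $k$ to infinity and using $B\mathbf 1=0$ gives $B\log(\mathbf 1+w_k)=O(k^{-\theta})$. Hence $Bw_k=O(k^{-\theta})$.

Take $0\ne p\in T$ and $\varphi(i)=\langle p,Be_i\rangle/\Gamma_v(i)$, which is nonconstant with $\Gamma_v$-mean zero. Then
$$\sum_{l<k}\varphi(Y_l)=(k-1)\langle p,Bw_k\rangle=O(k^{1-\theta}),$$
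so (2) gives $M_k^\varphi=o(\sqrt k)$. But by (F1) and (3), the predictable variance of $M^\varphi$ grows linearly on this event. The law of the iterated logarithm for martingales with bounded increments, valid wherever that variance diverges [Fre75], shows that the event is null. This proves (i).

With exact weights, (2), (3) and (5) still hold, now with $J(u,w)=(-Hu,Ku-w)$. For $l\ne1,j$, the vector $\ell=(v_l^{\mathsf T},0)$ is a left eigenvector with eigenvalue $\gamma(\lambda_j-\lambda_l)$. The function $\ell f(0,i)=-v_l^{\mathsf T}By_i$ is not identically zero, so Step 4 applies. Taking $l=2$ when $j\ge3$, and $l=3$ when $j=2$, proves (iv).

**(Step 6) Part (iii).** We use Sourour's theorem [Sou86]: a nonscalar invertible matrix over a field is a product of two matrices with arbitrarily prescribed eigenvalues in that field, provided the product of all these eigenvalues equals its determinant.

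For $j\in S$ put $\rho=(\det H)^{1/2N}$. We can write $H=X'X$ with all eigenvalues of $X$ and $X'$ equal to $\rho$. This follows from Sourour's theorem if $N\ge2$, and is trivial if $N=1$. With $C=X'+X$ we get
$$s^2I+sC+H=(sI+X')(sI+X),\qquad D(s)=(s+\rho)^{2N}.$$
For $j\notin S$ take $C=-I$. The roots of $D$ then have positive sum.

Since $B(W)=T$, each of these matrices equals $I+H+BK$ for some $K$. Define $\Psi(\cdot,x)=-K\Pi x$ near the corresponding $v_j$, and extend $\Psi$ to a smooth even function on $U$. For an even potential, $(-x_k,Y_k)$ follows the same scheme, so $-v_j$ behaves like $v_j$. By (3) and (F2), every limit is an eigenvector. Proposition 2 now gives (iii).

**(Step 7) Part (ii).** Here $v=v_2$ and $H\succ0$. Call $C$ *stable* if all roots of $D$ have negative real part. We use the classical fact that
$$C+C^{\mathsf T}\succ0\ \Longrightarrow\ C\text{ is stable}.\tag{9}$$
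Indeed, a unit null vector $e$ at a root $s$ gives $s+e^*He/s=-e^*Ce$, and the real part of the left side has the sign of $\operatorname{Re}s$.

*A path of stable dampings.* In any orthonormal basis of $T$, take the Cholesky factorization $H=X^{\mathsf T}X$. The matrix $C=X^{\mathsf T}+X$ is stable, since the roots of $D$ are the negatives of the diagonal entries of $X$. An eigenbasis gives $C=2H^{1/2}$.

Some basis makes every diagonal entry equal to $\rho=(\det H)^{1/2N}$; this is the geometric mean decomposition [JHL05]. To find it, choose a unit vector $e$ with $\langle e,He\rangle=\rho^2$ and repeat with the Schur complement on $e^\perp$.

Go linearly from $I+H$ to $2H^{1/2}$, which preserves stability by (9). Then rotate a suitably oriented eigenbasis into the special basis. After reparametrization, this gives a smooth stable path $C_t=I+H+BK_t$, $0\le t\le1$. It has $K_0=0$, and $D(s)=(s+\rho)^{2N}$ at $t=1$. Here $W$ refers to $\Gamma^0(i)\propto d_i$. Let $J_t$ be the corresponding matrices (4), and let $S_t\succ0$ solve $S_tJ_t+J_t^{\mathsf T}S_t=-I$.

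*The scheme.* We traverse this path slowly as the error shrinks, in the manner of slowly varying systems [Des69]. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For parameters $\varepsilon$ and $\Lambda$ put
$$t(\varrho)=\eta\big(\Lambda^{-1}\log(\varepsilon/\varrho)\big).$$
On the cap $|u|<\varepsilon$ around $v_2$, let $\Psi(\cdot,x)=-K_{t(|u|)}u$. Extend $\Psi$ evenly to the opposite cap and by zero elsewhere. It is smooth.

All constants in the following estimates are independent of $\varepsilon$ and $\Lambda$. We have $F(z)=J_{t(|u|)}z+O(|z|^2)$. Since $K_t$ acts only on $u$,
$$|J_{t(|u|)}z-J_{t(|z|)}z|=O\big(\Lambda^{-1}|u|\log(|z|/|u|)\big)=O(|z|/\Lambda).$$
The smooth function $\Phi(z)=z^{\mathsf T}S_{t(|z|)}z$ has gradient $2S_{t(|z|)}z+O(|z|/\Lambda)$. Therefore
$$\nabla\Phi\cdot F=-|z|^2+O(|z|^2/\Lambda+|z|^3).$$
Fix $\Lambda$ large and $r$ small. Then (6) holds for some $\alpha$, and the radius $\delta$ does not depend on $\varepsilon$.

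Since $\Psi=O(\varepsilon)$, (3) gives $\limsup|w_k|=O(\varepsilon)$ almost surely. Choose $\varepsilon$ so small that every late visit to a cap has $|z_k|\le\delta$.

*Convergence.* If the caps are visited infinitely often, Step 3 gives $x_k\to\pm v_2$. Near these points the damping is $C_1$, so Proposition 2(b) gives the exponent $\theta$.

Otherwise $\Gamma_{x_k}=\Gamma^0$ eventually. By (3) and (F2), $x_k\to\pm v_j$ for some $j\ge3$. There $K=0$, and $D$ has the positive root $\gamma(\lambda_j-\lambda_2)$. This case is null by Proposition 2(a). ∎

## IV. Sampling methods

The schemes of Theorem 1 are built from the spectrum. We now apply Proposition 2 to explicit samplers, with $\gamma=1$.

### A. Uniform and Metropolis–Hastings sampling

These walks ignore the estimate, so $K=0$ and the roots of $D$ at $v_j$ are $-1$ and the numbers $\lambda_j-\lambda_l$, $l\ne1,j$. Under Condition 3, (F2) and Proposition 2 show that their lazy versions converge almost surely to $\pm v_2$. The supremum of their exponents is $\min\{1/2,\lambda_3-\lambda_2\}$.

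### B. Gibbs sampling

Consider the potential of [AHRC23] with an inverse temperature $\beta\ge0$, which they take to be $1$:
$$\Psi(i,x)=-\frac\beta{d_i}\sum_{l\sim i}(x_i-x_l)^2.$$
Up to a constant vector, which $B$ annihilates,
$$(Ku)_i=\frac{2\beta}{d_i}\sum_{l\sim i}(v_i-v_l)(u_i-u_l).\tag{10}$$

**Proposition 3.** *Suppose that $\lambda_2$ is simple, $v_2$ has at most one zero entry, and $2\beta\lambda_2^{3/2}\le\min_id_i$. Then, from a random start, the lazy scheme converges to $v_2$ with positive probability.*

*Proof:* Write $v=v_2$ and $\lambda=\lambda_2$. The sum in (10) equals $\lambda v_iu_i-\sum_{l\sim i}(v_i-v_l)u_l$. The last sum is at most $\sqrt\lambda\,|u|$ in modulus, and $\sum_i|u_iv_i|\le|u|$. So
$$\langle u,BKu\rangle=\lambda\sum_iu_iv_i(Ku)_i\ge-\frac{2\beta\lambda^{3/2}}{\min_id_i}|u|^2\ge-|u|^2.$$
Hence $C+C^{\mathsf T}\succ0$, and (9) and Proposition 2(b) apply. ∎

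Section V-B shows that some restriction on $\beta$ is needed.

### C. Sampling near the nodal set

Let the lazy walk favor nodes where the estimate is small, through the potential
$$\Psi(i,x)=\frac\kappa2\log(\epsilon+x_i^2).$$

**Proposition 4.** *Assume Condition 3, that $v_2$ has no zero entry, and that $\omega=\lambda_3-\lambda_2\le1$. Take $\kappa=(1-\sqrt\omega)^2/\lambda_2$ and $0<\theta<\min\{1/2,\sqrt\omega\}$. For small $\epsilon>0$, from a random start, $x_k$ converges to $\pm v_2$ with positive probability. Almost surely, whenever $x_k$ converges, it learns $v_2$ with exponent $\theta$.*

*Proof:* At any eigenvector,
$$BK=-\kappa\lambda\,\Pi\operatorname{diag}\Big(\frac{v_i^2}{\epsilon+v_i^2}\Big)\Big|_T,$$
so $C$ is symmetric. At $\pm v_j$ with $j\ge3$, the symmetric matrix $s^2I+sC+H$ has a negative eigenvalue for $s=0$ and is positive definite for large $s$. So $D$ has a positive root, and these limits are excluded.

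At $\pm v_2$, $C\to H+(2\sqrt\omega-\omega)I$ as $\epsilon\to0$. In this limit, each eigenvalue $\omega'\ge\omega$ of $H$ contributes to $D$ the factor
$$(s+\sqrt\omega)^2+(\omega'-\omega)(s+\sqrt\omega)+(\omega'-\omega)(1-\sqrt\omega).$$
As a polynomial in $s+\sqrt\omega$, this has nonnegative coefficients, so its roots satisfy $\operatorname{Re}s\le-\sqrt\omega$. Continuity of the roots, (F2) and Proposition 2 finish the proof. ∎

This is the square-root gain of momentum methods [Pol64], obtained here without a momentum term in the update.

## V. Illustrations

The following examples are computations rather than simulations. We keep $\gamma=1$.

### A. Paths

On the path with $n$ nodes, put $t_j=(j-1)\pi/n$. Then $\lambda_j=2-2\cos t_j$ and $v_j(i)\propto\cos((i-\frac12)t_j)$. Condition 3 holds when $n$ is prime or a power of two. Differentiating the identity $\det(L-(2-2\cos t)I)=-2\tan(t/2)\sin nt$ at $t_j$ gives
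$$\Delta_j=\frac{(-1)^jn}{2\sin^2t_j}.$$
Thus $\theta_j=1/2$ for every even $j$. With exact weights, the exponent at $v_2$ is at most $\lambda_3-\lambda_2\sim3\pi^2/n^2$ for large $n$, whatever the walk.

For $n=4$, normalize so that $v_l(1)>0$. Take $\Psi=0$ except at node $1$, where
$$\Psi(1,x)=-\langle x,v_4\rangle\big(37\langle x,v_2\rangle-30\langle x,v_3\rangle\big).$$
At $v_4$ one finds
$$\frac{D(s)}{s+1}=(s+1)(s-2\sqrt2)(s-\sqrt2)+s\Big[\tfrac{37(1+\sqrt2)}4(s-\sqrt2)-15\cos\tfrac\pi8\,(s-2\sqrt2)\Big].$$
This is approximately $s^3+5.23s^2+7.37s+4$, which is stable by the Routh–Hurwitz test. So from a random start, under this lazy scheme, the algorithm converges with positive probability to the *maximizer* of the Rayleigh quotient.

### B. Two clusters joined by a bridge

Join two copies of the complete graph on $r\ge4$ nodes by one edge. The nonzero eigenvalues are $r$, with multiplicity $2r-3$, and the two roots of $\lambda^2-(r+2)\lambda+2$. The smaller root $\lambda<0.36$ is the Fiedler value. Its eigenvector $v$ equals $\pm a$ at interior nodes and $\pm(1-\lambda)a$ at the ends of the bridge, where $2a^2=(r-1+(1-\lambda)^2)^{-1}$.

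Let $u$ equal $1$ at interior nodes and $1-r$ at both ends of the bridge, so that $Lu=ru$. For the Gibbs sampler, (10) equals $\pm2\beta\lambda ar/(r-1)$ at interior nodes and $\pm2\beta\lambda a(r-1)$ at the bridge. By symmetry $BKu$ is a multiple of $u$, and taking the inner product with $u$ gives
$$Cu=(1+r-\lambda)(1-\beta/\beta_c)\,u,\qquad \beta_c=\frac{(1+r-\lambda)\,r(r-1)\,(r-1+(1-\lambda)^2)}{\lambda^2\,[(r-1)^2(1-\lambda)-r]}>0.$$
For $\beta>\beta_c$ this mode has negative damping. By Proposition 2(a), the iteration (1) then converges to the Fiedler vector with probability zero, from every initial condition. The temperature involved is very low: $\beta_c\approx838$ for $r=4$, and $\beta_c\sim r^4/4$ for large $r$.

## VI. Conclusions and perspectives

With weights computed from visit counts, a smooth exploration scheme controls the damping of the algorithm but cannot change the product of its characteristic roots. Under Condition 3, the sign of this product decides which eigenvectors can be learned, and its size decides how fast.

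The exponents are asymptotic, and we give no bound on the transient. The optimal schemes use the spectrum, so it remains to be seen whether they can be tuned online. It is also open whether the sampler of Section IV-C converges almost surely, and what replaces Theorem 1 when eigenvectors have many zeros.
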